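# Minimax-Optimal Neural Decision Rules for Constrained Contextual Stochastic Optimization without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural decision rule turns an observed context into an action, but it must be trained to respect the constraints on that action. Liu et al. [2025a] train such rules by single-loop noisy descent-ascent on an augmented Lagrangian and project the result. Their out-of-sample bound has order $M^{-1/4}$ for $M$ samples. It concerns infinitely wide networks and presupposes representable multipliers and a small optimization error. In this paper, we prove that the projected last iterate of the same algorithm, with finite width and stochastic gradients, has excess cost of order $\sqrt{\min\{B,d\log(e+B)\}/M}$. Here $d$ is the number of parameters per neuron and $B$ bounds the relative entropy of the target. We show that this rate is minimax optimal in $M$, $B$ and $d$. The guarantee needs neither representable multipliers nor a constraint qualification, and it allows any prescribed ratio of the two learning rates. The main step shows that, from a feasible start, a polynomially large penalty replaces time-scale separation.

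## 1 Introduction

In contextual stochastic optimization (CSO), a decision maker sees covariates, acts, and then pays a cost that depends on a random outcome. One way to solve such problems is to fit a decision rule from contexts to actions. The rule may be linear [Ban and Rudin, 2019] or a neural network [Qi et al., 2023]. Since networks can output infeasible actions, they are combined with correction layers [Donti et al., 2021] or trained against a multiplier network [Park and Van Hentenryck, 2022].

Liu et al. [2025a] take the second route with a single-loop algorithm, ALM-SGDA. For temperature $\tau$, optimization error $\epsilon$ and decision dimension $d_{\mathcal Y}$, their main result bounds the excess cost of the projected rule by

$$\mathcal O\Big(\sqrt{d_{\mathcal Y}/(\tau M)}+\sqrt{\log(1/\delta)/M}+\sqrt{\epsilon+2d\tau}\Big).\tag{1}$$

The best temperature gives $M^{-1/4}$. The result assumes that the dual network can represent the optimal multiplier and that the projection is non-degenerate. It controls $\epsilon$ through infinite-width convergence theorems, and finite networks are left open. Convergence is a real issue when the learning rates are comparable, because mean-field Langevin descent-ascent can cycle forever for general payoffs [Mourrat and Pillaud-Vivien, 2026].

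In this paper, we bound the excess cost of the finite network that ALM-SGDA returns by

$$\mathcal O\Bigg(\sqrt{\frac{\min\{B,\ d\log(e+B)\}+\log(1/\delta)}{M}}\Bigg),$$

and we prove a matching lower bound. The multiplier and non-degeneracy assumptions are removed. Convergence is proved for every learning-rate ratio, including equal rates, once the penalty exceeds an explicit threshold. The initial rule must be feasible, which one extra parameter per neuron always ensures, but it may be far from optimal. The required width and iteration count are polynomial in an inverse log-Sobolev constant. That constant can be exponentially large, and we show that the algorithm does need exponential work in the worst case.

## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

Let $(x_m,z_m)_{m\le M}$ be i.i.d. context-outcome pairs with law $\mathcal D$. The population and empirical costs of a rule $f$ are

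$$\mathcal R(f)=\mathbb E_{\mathcal D}\Psi(f(X),Z),\qquad \hat{\mathcal R}(f)=\frac1M\sum_m\Psi(f(x_m),z_m).$$

Only differences of costs matter, so we normalize $\Psi(0,z)=0$. Decisions must lie in the nonempty convex set $\mathcal Y=\{y\in\mathbb R^{d_{\mathcal Y}}:Ay=b,\ g(y)\le0\}$. We write $\Pi$ for the Euclidean projection onto $\mathcal Y$.

The Euclidean norm is $|\cdot|$. Arrays indexed by the sample carry the inner product $\langle a,a'\rangle=\frac1M\sum_m a_m^{\mathsf T}a'_m$ and its norm $\|\cdot\|$. Inside these, a function stands for its values on the sample. The letter $C$ denotes universal constants.

### 2.2 Augmented Lagrangian Method on the Function Space

Put $H(y)=(Ay-b,g(y))$ and $\mathcal K=\mathbb R^{d_=}\times\mathbb R_+^{d_\le}$. The constraint violation is $v(y)=|\Pi_{\mathcal K}H(y)|$. For a penalty $\lambda>0$, define

$$p(y,\Lambda)=\Pi_{\mathcal K}(\Lambda+\lambda H(y)),\qquad c(y,\Lambda)=\frac{p-\Lambda}{\lambda},\qquad P(y,\Lambda)=\frac{|p|^2-|\Lambda|^2}{2\lambda}.$$

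The augmented Lagrangian of Liu et al. [2025a] is

$$L(f,\Lambda)=\hat{\mathcal R}(f)+\frac1M\sum_mP(f(x_m),\Lambda(x_m)).$$

Its gradient in $\Lambda$ is the array $c(f,\Lambda)$. For differentiable $\Psi$ and $g$, its gradient in $f$ is $u(f,\Lambda)=\nabla\Psi(f,z)+\nabla H(f)^{\mathsf T}p(f,\Lambda)$. Appendix B collects the properties we use.

### 2.3 Neural Network Parameterization and Training Algorithm

Probability measures $\mu,\nu$ on $\mathbb R^d$ define networks $f_\mu(x)=\int\phi_1(x;\theta)\,d\mu$ and $\Lambda_\nu(x)=\int\phi_2(x;\omega)\,d\nu$. A network of width $N$ uses the empirical measure of its $N$ neurons. Write

$$V_u(\theta)=\langle u,\phi_1(\cdot;\theta)\rangle,\qquad W_c(\omega)=\langle c,\phi_2(\cdot;\omega)\rangle.$$

Then $\nabla V_u$ and $\nabla W_c$ are the gradients of $L$ in a single neuron, multiplied by $N$ as is usual in the mean-field scaling.

**Algorithm 1** ALM-SGDA [Liu et al., 2025a]

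1. **Input:** primal rate $\eta$, dual rate $r\eta$, temperature $\tau$, penalty $\lambda$, width $N$, number of steps $K$.
2. Draw all $\theta_0^i,\omega_0^i$ independently from $\gamma=\mathcal N(0,I_d)$. Let $f^k,\Lambda^k$ denote the networks at step $k$.
3. For $k=0,\dots,K-1$, with $u^k=u(f^k,\Lambda^k)$ and $c^k=c(f^{k+1},\Lambda^k)$, set
$$\theta^i_{k+1}=\theta^i_k-\eta\big(\nabla V_{\hat u^k}(\theta_k^i)+\tau\theta_k^i\big)+\sqrt{2\eta\tau}\,\xi_k^i,$$
$$\omega^i_{k+1}=\omega^i_k+r\eta\big(\nabla W_{\hat c^k}(\omega_k^i)-\tau\omega_k^i\big)+\sqrt{2r\eta\tau}\,\tilde\xi_k^i.$$
4. **Output:** $\hat f=\Pi f^K$.

The noises are independent standard Gaussians. A hat on $u^k$ or $c^k$ denotes the unbiased estimate from a fresh uniform minibatch of any size: entry $m$ is multiplied by $M$ times its relative frequency in the batch.

## 3 Performance Guarantees

Write $\mathsf{KL}(\mu)=\mathsf{KL}(\mu\|\gamma)$. On measures of finite relative entropy, define

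$$E_\tau(\mu,\nu)=L(f_\mu,\Lambda_\nu)+\tau\mathsf{KL}(\mu)-\tau\mathsf{KL}(\nu),\qquad \Phi(\mu)=\sup_\nu E_\tau(\mu,\nu),\qquad \Phi_*=\inf_\mu\Phi(\mu).$$

The quantity bounded by $\epsilon$ in (1) is $L_1(\mu)=\Phi(\mu)-\Phi_*$.

**Assumption 1** (Primal realizability)**.** The target $f_\star=f_{\mu_\star}$ takes values in $\mathcal Y$, and $\mathsf{KL}(\mu_\star)\le B$ for some $B\ge1$.

The target may be the optimal rule or any other fixed feasible rule. Section 3.5 also treats singular $\mu_\star$. We set

$$d_B=\min\{B,\ d\log(e+B)\}.$$

**Assumption 2.** There are $\ell,G,R\ge1$ with the following properties. Each $\Psi(\cdot,z)$ is convex and $\ell$-Lipschitz. Each $g_j$ is convex, and $H$ is $G$-Lipschitz. For $i=1,2$, every $x$ and every unit vector $w$, the function $w^{\mathsf T}\phi_i(x;\cdot)$ is $C^2$, and its value, gradient and Hessian have (operator) norm at most $R$.

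For any $\bar\mu$ of finite relative entropy, the excess cost splits exactly as

$$\mathcal R(\hat f)-\mathcal R(f_\star)=\mathrm{Gen}+\mathrm{Bias}+\mathrm{Proj}+\mathrm{Opt},\tag{2}$$

where

$$\begin{aligned}
\mathrm{Gen}&=(\mathcal R-\hat{\mathcal R})(\Pi f_{\bar\mu})-(\mathcal R-\hat{\mathcal R})(f_\star)-\tau\mathsf{KL}(\bar\mu),\\
\mathrm{Bias}&=\Phi_*-\hat{\mathcal R}(f_\star),\\
\mathrm{Proj}&=\hat{\mathcal R}(\Pi f_{\bar\mu})+\tau\mathsf{KL}(\bar\mu)-\Phi(\bar\mu),\\
\mathrm{Opt}&=L_1(\bar\mu)+\mathcal R(\hat f)-\mathcal R(\Pi f_{\bar\mu}).
\end{aligned}$$

We treat these terms in turn, under Assumptions 1 and 2. The proofs are in Appendix C.

### 3.1 Generalization Error Bound

Keeping the entropy as an offset gives a bound that is uniform over $\bar\mu$.

**Proposition 1.** *With probability at least $1-\delta$, simultaneously for all $\bar\mu$,*

$$\mathrm{Gen}\le C\inf_{B'\ge1}\Big(\tau B'+\frac{\ell^2R^2d_{B'}}{\tau B'M}\Big)+\ell R\sqrt{\frac{8\log(1/\delta)}M}.$$

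As $\tau\to0$, this bound grows like $\sqrt{\log(1/\tau)}$, whereas the first term of (1) grows like $\tau^{-1/2}$.

### 3.2 Regularization Bias

**Proposition 2.** *We have $\mathrm{Bias}\le\tau B$. If the entropy bound on $\mu_\star$ is replaced by $\int|\theta|^2d\mu_\star\le m_2$, then for every $s\in(0,1]$,*

$$\mathrm{Bias}\le\tau\Big(\frac{m_2}2+d\log\frac1s\Big)+(\ell+GR)Rs\sqrt d+\frac\lambda2G^2R^2s^2d.$$

### 3.3 Projection Error Bound

The penalty pays for the projection up to the amount

$$\Delta(\lambda)=\frac{R^2}\lambda+\sup_{|y|\le R}\Big\{\ell\,\mathrm{dist}(y,\mathcal Y)-\frac\lambda4v(y)^2\Big\}.$$

We say that an *error bound* holds if $\mathrm{dist}(y,\mathcal Y)\le\rho\,v(y)$ for $|y|\le R$. Polyhedral constraints [Hoffman, 1952] and constraints with a Slater point [Robinson, 1975] have this property.

**Proposition 3.** *(a) We have $\mathrm{Proj}\le\Delta(\lambda)$, and $\Delta(\lambda)\downarrow0$ as $\lambda\to\infty$. Under an error bound, $\Delta(\lambda)\le(R^2+\ell^2\rho^2)/\lambda$.*

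*(b) Suppose an error bound holds, and an optimal primal-dual pair of the empirical problem is represented by measures of relative entropy at most $B$. Then*

$$\mathrm{Proj}\le\tau B+(\ell\rho+R)\sqrt{2(L_1(\bar\mu)+2\tau B)/\lambda}.$$

Our main theorem uses only (a). Part (b) serves to compare with (1) at a fixed penalty.

### 3.4 Optimization Error at Finite Width

**Assumption 3.** The maps $\nabla\Psi(\cdot,z)$ and $\nabla H$ are $S$-Lipschitz, and $f_\gamma$ takes values in $\mathcal Y$.

Both conditions can be arranged for any problem satisfying Assumptions 1 and 2.

For smoothness, replace $g_j$ by a Moreau envelope of $[g_j]_+$, which leaves $\mathcal Y$ unchanged. Replace $\Psi$ by its Moreau envelope with parameter $1/(\ell^2M)$, which changes excess costs by at most $1/M$.

For feasibility, fix $y_0\in\mathcal Y$ and a smooth odd $\chi_0:\mathbb R\to[-1,1]$ that equals $1$ on $[1/4,\infty)$. Give each neuron an extra parameter $s$, and use $y_0+\chi_0(s)(\phi_1(x;\theta)-y_0)$. Then $f_\gamma\equiv y_0$. Since $[1/4,\infty)$ has Gaussian mass above $1/e$, the constants $(d,B,R)$ become $(d+1,B+1,C(R+|y_0|))$.

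Let $\tau\le1$ and $T=K\eta\ge1$, and define

$$U=\ell+GR+1,\qquad C_0=\ell R+16R^2+R^2U^2+1,\qquad C_1=1+\ell+(1+G)(3\sqrt{C_0}+2R).$$

Given any ratio $r>0$, we require

$$\sqrt\lambda\ \ge\ 32R^3C_1\max\Big\{\frac1\tau,\ \frac1{r\tau^2}\Big\}.\tag{3}$$

Let $\alpha\in(0,1]$ be such that every $\hat\mu_u\propto e^{-V_u/\tau}\gamma$ with $\|u\|\le C_1\sqrt\lambda$ satisfies the log-Sobolev inequality

$$\mathsf{KL}(\mu\|\hat\mu_u)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\hat\mu_u}\Big|^2d\mu.$$

The Holley–Stroock perturbation bound [Bakry et al., 2014] always allows $\alpha=\exp(-2RC_1\sqrt\lambda/\tau)$. Condition (3) does not involve $\alpha$. Set

$$\kappa=\frac\tau8\min\{\alpha,r\},\qquad \Theta=M+d+d_{\mathcal Y}+d_=+d_\le+\ell+G+R+S+\lambda+\tau^{-1}+r+r^{-1}.$$

The symbol $\mathsf p$ stands for $\Theta^C$, with a universal exponent that may change between occurrences.

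We attach two curves of measures to each run. For $t\in[k\eta,(k+1)\eta)$, put $\tilde u_t=u^k$ and $\tilde c_t=c^k$. Regard these realized values as deterministic, and let $\mu_t,\nu_t$ be the laws of

$$\begin{aligned}d\theta_t&=-(\nabla V_{\tilde u_t}(\theta_t)+\tau\theta_t)\,dt+\sqrt{2\tau}\,dw_t,\\ d\omega_t&=r(\nabla W_{\tilde c_t}(\omega_t)-\tau\omega_t)\,dt+\sqrt{2r\tau}\,dw'_t,\end{aligned}\tag{4}$$

started from $\gamma$ and driven by fresh Brownian motions. Write $f_t=f_{\mu_t}$, $\Lambda_t=\Lambda_{\nu_t}$, $u_t=u(f_t,\Lambda_t)$ and $c_t=c(f_t,\Lambda_t)$. The *defect* of the run is

$$\mathsf{def}=\sup_{t<T}\big(\|\tilde u_t-u_t\|+\|\tilde c_t-c_t\|\big)+\mathbb E_X|f^K(X)-f_T(X)|.$$

The next three results assume Assumption 3 and (3), and hold for each fixed sample.

**Lemma 1.** *If $\eta\max\{1,r\}\le1$, then $\mathbb E\,\mathsf{def}\le\mathsf p\,(KN^{-1/4}+T\eta^{1/4})$.*

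This bound is polynomial in the horizon, although it uses no stability of the coupled dynamics. Stability is supplied by the following key lemma.

**Lemma 2.** *Let $0<h\le\kappa\Theta^{-C}$ with $C$ large enough. On the event $\mathsf{def}\le h^2$,*

$$L_1(\mu_T)\le3C_0e^{-\kappa T}+\mathsf p\,h/\kappa.$$

The mechanism is as follows. The dual network can keep feeding energy into the system only if the residual $c_t$ keeps moving. The penalty damps this motion with strength $\lambda$. Near the feasible set, the negative curvature of the primal network is only of order $\sqrt\lambda$, so the damping wins. The energy then decreases, which in turn keeps the network near the feasible set.

**Proposition 4.** *Let $\epsilon,\delta\in(0,1]$, and suppose that, for a large enough $C$,*

$$T\ge\kappa^{-1}\log(6C_0/\epsilon),\qquad \eta\le\Big(\frac{\epsilon\delta}{\Theta T}\Big)^C,\qquad N\ge\eta^{-5}.\tag{5}$$

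*Then $\mathrm{Opt}\le\epsilon$ for $\bar\mu=\mu_T$, with probability at least $1-\delta$.*

### 3.5 Adding All Together

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $M\ge\ell^2R^2$. Take $\tau=\ell R\sqrt{d_B/M}\,/B$, and take $\lambda$ so large that $\Delta(\lambda)\le\tau B$.*

*(a) With probability at least $1-\delta$, every $\bar\mu$ satisfies*

$$\mathcal R(\Pi f_{\bar\mu})-\mathcal R(f_\star)\le L_1(\bar\mu)+C\ell R\sqrt{\frac{d_B+\log(1/\delta)}M}.$$

*(b) Let Assumption 3 hold as well, and fix any $r>0$ and any minibatch size. Let $\lambda$ also satisfy (3), and choose $T,\eta,N$ by (5) with $\epsilon=M^{-1/2}$. Then the output of Algorithm 1 is feasible for every context and, with probability at least $1-2\delta$,*

$$\mathcal R(\hat f)-\mathcal R(f_\star)\le C\ell R\sqrt{\frac{\min\{B,\ d\log(e+B)\}+\log(1/\delta)}M}.$$

**Fixed penalty.** The improvement over (1) persists if $\lambda$ is held fixed. In the setting of Proposition 3(b), take $\tau=1/(BM)$ and suppose $L_1(\bar\mu)\le1/M$. Use $B'=\tau^{-1}\sqrt{d\log(e+BM)/M}$ in Proposition 1. Then (2) bounds the excess cost of $\Pi f_{\bar\mu}$ by $\mathcal O\big(\sqrt{(d\log(e+BM)+\log(1/\delta))/M}\big)$.

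**Singular targets.** Suppose $\mu_\star$ only has a finite second moment, as for a finite teacher network. Fix $r$ and a problem with an error bound. Use $s=M^{-2}$ in Proposition 2, put $B=1+m_2/2+2d\log M$, and take the smallest admissible $\lambda=\mathcal O(M^2\log^4M)$. The additional bias is $o(1/M)$, so the rate in (b) is $\mathcal O(\sqrt{\log\log M/M})$.

**Computational cost.** For a fixed problem with an error bound and $r=1$, the worst-case value of $\alpha$ gives $N,K\le\exp(\mathcal O(M^{3/2}))$. The large width is needed only for training. Keeping $M$ neurons, sampled with replacement, raises the expected cost of the projected rule by at most $\ell R/\sqrt M$, by the variance bound for a sample mean.

### 3.6 Lower Bounds

**Theorem 2.** *For all $\ell,R,B\ge1$ and all $d,M$, there are a model satisfying Assumptions 2 and 3 and a finite family of distributions with the following properties. For each distribution, the optimal feasible rule $f_\star$ satisfies Assumption 1. Every method that returns a feasible rule $\hat f$ from $M$ samples satisfies, for some distribution in the family,*

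$$\mathbb E\,\mathcal R(\hat f)-\mathcal R(f_\star)\ge\frac{\ell R}C\min\Big\{1,\sqrt{\frac{d_B}M}\Big\}.$$

The excess cost in Theorem 1 never exceeds $2\ell R$, so the two theorems match up to a universal factor.

The lower bound reaches a constant as $B\to\infty$, even for $d=1$. Hence the constants in (1) must be allowed to depend on the target. The same applies to the variant of (1) in Liu et al. [2025a, Appendix E.5], whose first term carries an additional factor $\sqrt\epsilon$.

**Proposition 5.** *For every $s\ge3$, there is a problem satisfying Assumptions 1–3 with $d=1$ and $B=2$ on which Algorithm 1, run with $\eta\tau\le1$, has excess cost at least $\ell R/(Cs^2)$ with probability at least $1-N(K+1)e^{-s^2/4}$.*

Thus an excess cost of order $M^{-1/2}$ can require $NK\ge\exp(\Omega(\sqrt M))$.

## 4 Conclusion

ALM-SGDA attains the minimax rate for constrained CSO with finite networks, stochastic gradients and any prescribed ratio of learning rates. In our analysis the penalty enforces the constraints, and the dual network is shown to be unable to derail training. The analysis does not show that the dual network accelerates training. It also remains open whether a width polynomial in $M$ suffices at equal learning rates.

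# A Related Literature

**Generalization under Constraints.** The model, the algorithm and the plan of a four-term decomposition come from Liu et al. [2025a], which is the closest work. Boero et al. [2026a,b] study learning under pointwise constraints through exact solutions of empirical dual problems. The guarantees of the latter paper for parametric multipliers include the error of approximating the optimal multiplier.

Without constraints, entropy-based generalization bounds for mean-field networks are known [Chen et al., 2020, Aminian et al., 2023]. The case $d_{B'}=B'$ of Proposition 1 follows the standard entropy argument. The Gaussian smoothing in Proposition 2 appears in Tzen and Raginsky [2020], and Proposition 3(a) is a classical penalty argument.

**Mean-Field Descent-Ascent.** Lu [2023] proves global convergence under time-scale separation, and Liu et al. [2025b] give a discrete-time analysis at infinite width. Finite-particle guarantees exist for averaged gradients [Kim et al., 2024], for strongly convex-concave payoffs [Cai et al., 2025], and for pure minimization [Nitanda, 2024].

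Wang and Chizat [2024] asked whether equal rates suffice. They do near equilibrium [Wang and Chizat, 2026, Seo et al., 2026], but not globally [Mourrat and Pillaud-Vivien, 2026]. Lemma 2 gives a positive answer for augmented Lagrangians with a feasible start, at any temperature $\tau\le1$.

Its proof uses the proximal Gibbs measures of Nitanda et al. [2022] and Chizat [2022], and a dual gap estimate in the style of Lu [2023]. Damping by augmentation goes back to Arrow et al. [1958]. Squared velocities as Lyapunov terms are due to Krasovskii; see Feijer and Paganini [2010]. The new step is the comparison of the damping $\lambda$ with the curvature $\sqrt\lambda$ in Wasserstein space, which needs no rank condition on the constraints.

# B Properties of the Augmented Lagrangian

**Lemma 3.** *The function $P$ is convex in $y$ and concave in $\Lambda$, with $\nabla_\Lambda P=c$. Moreover,*

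$$\frac\lambda4v^2-\frac{|\Lambda|^2}\lambda\le P\le|\Lambda|v+\frac\lambda2v^2,\qquad |p|\le\lambda v+|\Lambda|,\qquad v\le|c|\le v+\frac{2|\Lambda|}\lambda.\tag{6}$$

*If $\Psi$ and $g$ are differentiable, then $\nabla_yP=\nabla H^{\mathsf T}p$, and the gradients $(u,c)$ and $(u',c')$ at any $(f,\Lambda)$ and $(f',\Lambda')$ satisfy*

$$\langle u-u',f-f'\rangle\ge\frac\lambda2\|c-c'\|^2-\frac1{2\lambda}\|\Lambda-\Lambda'\|^2.\tag{7}$$

*Proof.* We have $P=\max_{q\in\mathcal K}\{q^{\mathsf T}H(y)-|q-\Lambda|^2/(2\lambda)\}$, with unique maximizer $p$. The maximand is convex in $y$ and jointly concave in $(q,\Lambda)$. This gives the convexity statements and the gradients.

Since $\Pi_{\mathcal K}$ is nonexpansive and positively homogeneous, $\big||p|-\lambda v\big|\le|\Lambda|$. In particular, $|p|^2\ge\lambda^2v^2/2-|\Lambda|^2$. These inequalities and the formula $c=(Ay-b,\max\{g(y),-\Lambda_\le/\lambda\})$ give (6).

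By convexity of $\Psi$, $p^{\mathsf T}H$ and $p'^{\mathsf T}H$, the left side of (7) is at least $\langle p-p',H(f)-H(f')\rangle$. Firm nonexpansiveness of $\Pi_{\mathcal K}$ bounds this from below by

$$\lambda^{-1}\langle p-p',(p-p')-(\Lambda-\Lambda')\rangle=\lambda\|c-c'\|^2+\langle\Lambda-\Lambda',c-c'\rangle.$$

Young's inequality gives (7). □

# C Omitted Proofs

### C.1 Proofs for Section 3.1

*Proof of Proposition 1.* Feasibility of $f_\star$ gives $|\Psi(\Pi f_\mu(x),z)-\Psi(f_\star(x),z)|\le2\ell R$. Changing one observation therefore changes $\sup_{\bar\mu}\mathrm{Gen}$ by at most $4\ell R/M$. McDiarmid's inequality gives the last term of the bound, and it remains to estimate the mean.

Let $\zeta_m$ be independent standard Gaussians. Symmetrization, followed by Jensen's inequality in $|\zeta_m|$, gives

$$\mathbb E\sup_{\bar\mu}\mathrm{Gen}\le\mathbb E\sup_\mu\Big\{\frac{\sqrt{2\pi}}M\sum_m\zeta_m\Psi(\Pi f_\mu(x_m),z_m)-\tau\mathsf{KL}(\mu)\Big\}.$$

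Condition on the sample. By the Sudakov–Fernique inequality, of two separable Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum [Vitale, 2000]. With standard Gaussian vectors $\zeta'_m$, put

$$\mathbb G(\theta)=\frac{\sqrt{2\pi}\,\ell}M\sum_m\zeta_m'^{\mathsf T}\phi_1(x_m;\theta),\qquad\sigma^2=\frac{2\pi\ell^2R^2}M.$$

Since $\Psi(\Pi\,\cdot,z)$ is $\ell$-Lipschitz, the expected supremum is at most

$$\mathbb E\sup_\mu\Big\{\int\mathbb G\,d\mu-\tau\mathsf{KL}(\mu)\Big\}=\tau\,\mathbb E\log\int e^{\mathbb G/\tau}d\gamma.\tag{8}$$

The variance of $\mathbb G(\theta)$ is at most $\sigma^2$, so Jensen's inequality bounds (8) by $\sigma^2/(2\tau)$. This settles the case $d_{B'}=B'$.

Otherwise $d\le B'$. Since $\int e^{|\theta|^2/4}d\gamma=2^{d/2}$, the quantity (8) is at most

$$\tau B'+\mathbb E\sup_\theta\{\mathbb G(\theta)-\tau|\theta|^2/4\}.$$

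Let $S_j$ be the supremum of $|\mathbb G|$ over $|\theta|\le2^j\sqrt{B'}$. The canonical metric of $\mathbb G$ is at most $\sigma\min\{2,|\theta-\theta'|\}$. A ball of radius $\varrho$ has a $t$-net of size $(1+2\varrho/t)^d$. Dudley's bound and Gaussian concentration therefore give

$$\mathbb ES_j^2\le C\sigma^2(j+1)\,d\log(e+B').$$

On the $j$-th dyadic shell, $j\ge1$, we have $\tau|\theta|^2/4\ge4^{j-2}\tau B'$. Using $x-a\le x^2/(4a)$ for $a>0$, we get

$$\sup_\theta\{\mathbb G(\theta)-\tau|\theta|^2/4\}\le\tau B'+\sum_{j\ge0}\frac{4^{1-j}S_j^2}{\tau B'}.$$

Taking expectations completes the proof. □

### C.2 Proofs for Section 3.2

*Proof of Proposition 2.* By (6), $P\le0$ at feasible points. Hence $\Phi_*\le\Phi(\mu_\star)\le\hat{\mathcal R}(f_\star)+\tau B$.

For the second claim, use $\mu=\mu_\star*\mathcal N(0,s^2I_d)$. Convexity of relative entropy and its formula for Gaussians give $\mathsf{KL}(\mu)\le m_2/2+d\log(1/s)$. Also $|f_\mu-f_\star|\le Rs\sqrt d$, so $v(f_\mu)\le GRs\sqrt d$. Insert these estimates into $\Phi(\mu)$, using the upper bound on $P$ in (6). □

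### C.3 Proofs for Section 3.3

*Proof of Proposition 3.* (a) Choosing $\nu=\gamma$ and using (6) gives

$$\Phi(\mu)\ge\hat{\mathcal R}(f_\mu)+\frac\lambda4\|v(f_\mu)\|^2-\frac{R^2}\lambda+\tau\mathsf{KL}(\mu).\tag{9}$$

Since $\Psi(\Pi y,z)\le\Psi(y,z)+\ell\,\mathrm{dist}(y,\mathcal Y)$, we obtain $\mathrm{Proj}\le\Delta(\lambda)$.

For each $s>0$, the continuous function $v$ is bounded away from zero on the compact set $\{|y|\le R,\ \mathrm{dist}(y,\mathcal Y)\ge s\}$. Thus $\limsup_{\lambda\to\infty}\Delta(\lambda)\le\ell s$. The last claim follows from $\ell\rho v-\lambda v^2/4\le\ell^2\rho^2/\lambda$.

(b) Call the pair $(f^\circ,\Lambda^\circ)$. On the sample, $f^\circ$ is feasible and $\Lambda^\circ\in\mathcal K$, and every network $f$ satisfies $\hat{\mathcal R}(f)+\langle\Lambda^\circ,H(f)\rangle\ge\hat{\mathcal R}(f^\circ)$.

Put $f=f_{\bar\mu}$ and $c=c(f,\Lambda^\circ)$. The formula for $c$ in Lemma 3 gives $\langle\Lambda^\circ,c\rangle\ge\langle\Lambda^\circ,H(f)\rangle$, so

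$$L(f,\Lambda^\circ)=\hat{\mathcal R}(f)+\langle\Lambda^\circ,c\rangle+\frac\lambda2\|c\|^2\ge\hat{\mathcal R}(f^\circ)+\frac\lambda2\|c\|^2.$$

Moreover, $\Phi(\bar\mu)\ge L(f,\Lambda^\circ)+\tau\mathsf{KL}(\bar\mu)-\tau B$ and $\Phi_*\le\hat{\mathcal R}(f^\circ)+\tau B$. Hence $\frac\lambda2\|c\|^2\le L_1(\bar\mu)+2\tau B$. Finally, $v\le|c|$ yields

$$\mathrm{Proj}\le\tau B+\hat{\mathcal R}(\Pi f)-L(f,\Lambda^\circ)\le\tau B+(\ell\rho+R)\|c\|.\qquad\square$$

### C.4 Proofs for Section 3.4

We first record some crude bounds. All networks take values in the ball of radius $R$. Since $f_\gamma$ is feasible, $v\le2GR$ on that ball. By (6) and Assumption 3, the maps $u$ and $c$ are bounded by $\mathsf p$ and are $\mathsf p$-Lipschitz there. Their minibatch estimates are also bounded by $\mathsf p$.

Each drift is the sum of a bounded term and a linear restoring term. The iterates and the diffusions (4) therefore have second moments at most $\mathsf p$, uniformly in time. By Itô's formula, $f_t$ and $\Lambda_t$ are $\mathsf p$-Lipschitz in $t$, and hence so are $u_t$ and $c_t$.

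*Proof of Lemma 1.* Fix a context $x$ and a coordinate $\varphi$ of $\phi_1(x;\cdot)$. We prove

$$\mathbb E\max_{k\le K}\Big|\frac1N\sum_i\varphi(\theta_k^i)-\int\varphi\,d\mu_{k\eta}\Big|\le\mathsf p\,(KN^{-1/4}+T\eta^{1/4}).\tag{10}$$

The same proof applies to the dual network, with the factors of $r$ absorbed in $\mathsf p$. The lemma follows by summing over coordinates and sample points, using the Lipschitz bounds above, and integrating (10) over $X$.

**Step 1: a uniform law of large numbers.** For a deterministic sequence $\mathbf a=(a^k)_{k<K}$ with $\|a^k\|\le\mathsf p$, let $\theta_k^i(\mathbf a)$ follow the primal recursion with $a^k$ in place of $\hat u^k$. Keep the initial values and the Gaussian noises. For fixed $\mathbf a$, these neurons are i.i.d. Call their law $\pi_k^{\mathbf a}$.

By Grönwall's inequality, $\mathbf a\mapsto\theta_k^i(\mathbf a)$ is $e^{\mathsf pT}$-Lipschitz in the norm $\max_k\|a^k\|$, for every realization of the noise. A net of mesh $e^{-\mathsf pT}/\sqrt N$ has log-cardinality at most $\mathsf pK(T+\log N)$. Hoeffding's maximal inequality on this net gives

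$$\mathbb E\sup_{\mathbf a}\max_k\Big|\frac1N\sum_i\varphi(\theta_k^i(\mathbf a))-\int\varphi\,d\pi_k^{\mathbf a}\Big|\le\mathsf p\sqrt{\frac{K(T+\log N)}N}\le\mathsf pKN^{-1/4}.$$

Because the bound is uniform, it applies to the random sequence $a^k=\hat u^k$, which produces the actual neurons.

**Step 2: a gradient bound uniform in time.** Fix the sequence $(u^k)$. Let $\mathcal T_{s,t}$ be the transition operator of the primal diffusion in (4), and let $\beta_0\in[1,\mathsf p]$ be a Lipschitz constant of its drift. We claim that $\mathcal T_{s,t}\varphi$ is $\mathsf p$-Lipschitz for all $s\le t$.

If $t-s\le1/\beta_0$, synchronous coupling gives the constant $eR$. Otherwise, start the diffusion from $\theta$ and add $(1-\beta_0(q-s))(\theta'-\theta)$ to it at each time $q\in[s,s+1/\beta_0]$. The new process starts from $\theta'$ and ends where the old one does. It solves the same equation with an extra drift of norm at most $2\beta_0|\theta-\theta'|$.

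By Girsanov's theorem, the laws at time $s+1/\beta_0$ of the diffusions started from $\theta$ and $\theta'$ have relative entropy at most $\beta_0|\theta-\theta'|^2/\tau$. Pinsker's inequality and the Markov property give the Lipschitz constant $R\sqrt{2\beta_0/\tau}$.

**Step 3: discretization and minibatches.** Fix both sequences $(u^k)$ and $(\hat u^k)$. Divide the steps into blocks of length $n=\lceil\eta^{-1/2}\rceil$. On one block, start the chain with controls $\hat u^k$ and the diffusion with controls $u^k$ from the chain's current state, and use the same Brownian increments.

Each process moves by at most $\mathsf p\sqrt{n\eta}$ in mean. Freezing both drifts at the starting point shows that their mean distance at the end of the block is at most

$$\mathsf p(n\eta)^{3/2}+R\eta\Big\|\sum_{j\in\mathrm{block}}(\hat u^j-u^j)\Big\|.$$

On an incomplete final block, the mean distance is at most $\mathsf pn\eta$. Telescope $\int\mathcal T_{j\eta,k\eta}\varphi\,d\pi_j^{\hat u}$ over the block endpoints $j$ and apply Step 2. This gives

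$$\max_k\Big|\int\varphi\,d(\pi_k^{\hat u}-\mu_{k\eta})\Big|\le\mathsf pT\sqrt{n\eta}+\mathsf p\,\eta\sum_{\text{complete blocks}}\Big\|\sum_{j\in\mathrm{block}}(\hat u^j-u^j)\Big\|.$$

Now substitute the random sequences of the run. The terms $\hat u^j-u^j$ are bounded martingale differences, so each block sum has expected norm at most $\mathsf p\sqrt n$. There are at most $T/(n\eta)$ complete blocks. The right side thus has mean at most $\mathsf pT\eta^{1/4}$, and Step 1 completes (10). □

*Proof of Lemma 2.* Define the dissipations

$$I=\int\Big|\nabla V_{\tilde u_t}+\tau\nabla\log\frac{d\mu_t}{d\gamma}\Big|^2d\mu_t,\qquad J=r\int\Big|\nabla W_{\tilde c_t}-\tau\nabla\log\frac{d\nu_t}{d\gamma}\Big|^2d\nu_t,\qquad F=I+J.$$

In this proof a bar denotes the average over $[t-h,t]$, and $\mathsf W$ is the 2-Wasserstein distance.

On each interval of length $\eta$, the laws in (4) solve linear Fokker–Planck equations with fixed potentials of bounded Hessian. Such solutions are absolutely continuous Wasserstein gradient flows of their free energies and satisfy the energy identity [Ambrosio et al., 2008, Section 11.2]. In our notation, the entropies are absolutely continuous, the squared metric speeds are $I$ and $rJ$, and almost everywhere

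$$\tau\frac d{dt}\mathsf{KL}(\mu_t)+\langle\tilde u_t,\dot f_t\rangle=-I,\qquad\tau\frac d{dt}\mathsf{KL}(\nu_t)-\langle\tilde c_t,\dot\Lambda_t\rangle=-J.\tag{11}$$

The speeds give $\|\dot f_t\|\le R\sqrt I$ and, for $t\ge h$,

$$\Sigma(t):=h^{-2}\mathsf W^2(\mu_t,\mu_{t-h})\le\bar I,\qquad\|\Lambda_t-\Lambda_{t-h}\|^2\le R^2rh^2\bar J.\tag{12}$$

By (11), the energy $\mathcal E(t)=E_\tau(\mu_t,\nu_t)$ satisfies

$$\dot{\mathcal E}\le-I+J+\mathsf ph.\tag{13}$$

Let $t_*$ be the largest $t\le T$ such that $\lambda\|v(f_s)\|^2\le9C_0$ for all $s\le t$. Since $v(f_0)=0$ and $h$ is small, $t_*>h$. Before time $t_*$, (6) gives

$$\|\tilde u_t\|\le C_1\sqrt\lambda,\qquad\|\tilde c_t\|\le C_1/\sqrt\lambda.\tag{14}$$

Steps 1–3 concern almost every $t\in[h,t_*]$.

**Step 1: the dual gap.** Let $\hat\nu_c\propto e^{W_c/\tau}\gamma$ and

$$Q(\nu,c)=\tau\mathsf{KL}(\nu\|\hat\nu_c)=\tau\mathsf{KL}(\nu)-\langle c,\Lambda_\nu\rangle+\tau\log\int e^{W_c/\tau}d\gamma.$$

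Its gradient in $c$ is $\Lambda_{\hat\nu_c}-\Lambda_\nu$, which has norm at most $2R$. Put $Q(t)=Q(\nu_t,\bar c_t)$. The arrays $\bar c_t$, $c_t$ and $\tilde c_t$ lie within $\mathsf ph$ of one another. Concavity of $L$ in $\Lambda$ and the Gibbs variational formula give

$$\Phi(\mu_t)\le\mathcal E(t)+Q(\nu_t,c_t)\le\mathcal E(t)+Q(t)+\mathsf ph.\tag{15}$$

By (3) and (14), $R\|\tilde c_t\|\le\tau/2$, so $\hat\nu_{\tilde c_t}$ is $\frac12$-strongly log-concave. By the Bakry–Émery criterion [Bakry et al., 2014], it has log-Sobolev constant $\frac12$. Therefore

$$Q(t)\le\frac J{r\tau}+\mathsf ph.\tag{16}$$

Write $D=\Lambda_{\hat\nu_{\bar c_t}}-\Lambda_t$. Pinsker's inequality and (16) give

$$\|D\|^2\le\frac{2R^2Q(t)}\tau\le\frac{2R^2J}{r\tau^2}+\mathsf ph.$$

By (11), $\dot Q=-J+\langle\tilde c_t-\bar c_t,\dot\Lambda_t\rangle+\langle\dot{\bar c}_t,D\rangle$. The last term is at most $\frac{r\tau^2}{4R^2}\|D\|^2+\frac{R^2}{r\tau^2}\|\dot{\bar c}_t\|^2$. Hence

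$$\dot Q\le-\frac J2+\frac{R^2}{r\tau^2}\|\dot{\bar c}_t\|^2+\mathsf ph.\tag{17}$$

**Step 2: damping by the penalty.** By (14), the potentials $V=V_{\tilde u_t}$ and $V'=V_{\tilde u_{t-h}}$ have Hessians bounded by $\beta=RC_1\sqrt\lambda$. Let $(\theta,\theta')$ be an optimal coupling of $\mu_t$ and $\mu_{t-h}$. Evolve both points forward with the same Brownian motion. The weight decay only contracts their distance, so

$$h^2\dot\Sigma\le-2\,\mathbb E\big[(\nabla V(\theta)-\nabla V'(\theta'))^{\mathsf T}(\theta-\theta')\big].$$

Taylor expansion of $V$ at $\theta$ and of $V'$ at $\theta'$ gives

$$(\nabla V(\theta)-\nabla V'(\theta'))^{\mathsf T}(\theta-\theta')\ge(V-V')(\theta)-(V-V')(\theta')-\beta|\theta-\theta'|^2.$$

The right side has mean $\langle\tilde u_t-\tilde u_{t-h},f_t-f_{t-h}\rangle-\beta h^2\Sigma$. Replacing $\tilde u$ by $u$ costs at most $\mathsf ph^3$, because $\mathsf{def}\le h^2$ and $\|f_t-f_{t-h}\|\le\mathsf ph$. Now apply (7) and (12), and note that $\dot{\bar c}_t=(c_t-c_{t-h})/h$. We obtain

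$$\dot\Sigma\le-\lambda\|\dot{\bar c}_t\|^2+2\beta\bar I+\frac{R^2r}\lambda\bar J+\mathsf ph.\tag{18}$$

**Step 3: the Lyapunov function.** Set $a=4R^2/(r\tau^2\lambda)$. Condition (3) gives

$$2a\beta=\frac{8R^3C_1}{r\tau^2\sqrt\lambda}\le\frac14,\qquad\frac{aR^2r}\lambda=\frac{4R^4}{\tau^2\lambda^2}\le\frac14,\qquad a\le\frac18.$$

Let $\mathcal M(t)=\int_{t-h}^t(1-\frac{t-s}h)F(s)\,ds$. Then $\dot{\mathcal M}=F-\bar F$ and $0\le\mathcal M\le h\bar F$. Define the absolutely continuous function

$$\mathcal V=\mathcal E+4Q+a\Sigma+\tfrac12\mathcal M.$$

When we combine (13), (17) and (18), the terms in $\|\dot{\bar c}_t\|^2$ cancel. What remains is

$$\dot{\mathcal V}\le-F+\tfrac14\bar F+\tfrac12(F-\bar F)+\mathsf ph=-\tfrac12F-\tfrac14\bar F+\mathsf ph.\tag{19}$$

For every $\mu'$, the inequality $\Phi(\mu')\ge E_\tau(\mu',\nu_t)$ and convexity of $L$ in $f$ give

$$\begin{aligned}\mathcal E-\Phi(\mu')&\le\langle\tilde u_t,f_t-f_{\mu'}\rangle+\tau\mathsf{KL}(\mu_t)-\tau\mathsf{KL}(\mu')+2Rh^2\\&\le\tau\mathsf{KL}(\mu_t\|\hat\mu_{\tilde u_t})+2Rh^2\\&\le\frac I{2\alpha\tau}+2Rh^2.\end{aligned}$$

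The last step uses (14) and the definition of $\alpha$. Together with (12) and (16), this yields

$$\mathcal V-\Phi_*\le\frac I{2\alpha\tau}+\frac{4J}{r\tau}+\bar F+\mathsf ph.$$

By (19) and the choice of $\kappa$,

$$\dot{\mathcal V}\le-\kappa(\mathcal V-\Phi_*)+\mathsf ph.\tag{20}$$

**Step 4: the initial value.** Feasibility of $f_0$ and (6) give $\mathcal E(0)\le\ell R$, $\|c_0\|\le2R/\lambda$, and $\|\tilde u_t\|\le U$ on $[0,h]$.

Both entropies vanish at time $0$. Integrating (11) shows that $\tau\mathsf{KL}(\mu_h)$, $\tau\mathsf{KL}(\nu_h)$ and $\int_0^hF$ are at most $\mathsf ph$. It also gives $\int_0^hI\le RU\int_0^h\sqrt I$, so $\Sigma(h)\le\bar I(h)\le R^2U^2$ by Cauchy–Schwarz. Finally,

$$Q(h)\le\tau\mathsf{KL}(\nu_h)+2R\|\bar c_h\|\le4R^2+\mathsf ph.$$

Hence $\mathcal V(h)\le\ell R+16R^2+R^2U^2+\mathsf ph\le C_0$.

**Step 5: conclusion.** By (9) and $\Phi_*\le\Phi(\gamma)\le\ell R$, we have $|\Phi_*|\le C_0$. Apply Grönwall's inequality to (20) and use (15). For $h\le t\le t_*$,

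$$\Phi(\mu_t)-\Phi_*\le e^{-\kappa(t-h)}(C_0-\Phi_*)+\mathsf ph/\kappa.\tag{21}$$

The hypothesis on $h$ makes the last term at most $1$, so $\Phi(\mu_t)\le C_0+1$. Then (9) gives

$$\lambda\|v(f_t)\|^2\le4(C_0+1+\ell R+R^2)\le8C_0<9C_0.$$

By continuity, $t_*=T$. The claim is (21) at $t=T$, since $2e^{\kappa h}\le3$. □

*Proof of Proposition 4.* Since $N\ge\eta^{-5}$, we have $KN^{-1/4}\le T\eta^{1/4}$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,

$$\mathsf{def}\le h^2:=\mathsf pT\eta^{1/4}/\delta.$$

Because $1/\kappa\le T$, a large enough exponent in (5) makes $h$ admissible in Lemma 2 and gives $\mathsf ph/\kappa+\ell h^2\le\epsilon/2$. Also $3C_0e^{-\kappa T}\le\epsilon/2$. Since $\Pi$ is nonexpansive, $\mathrm{Opt}\le L_1(\mu_T)+\ell\,\mathsf{def}\le\epsilon$. □

### C.5 Proofs for Section 3.5

*Proof of Theorem 1.* The chosen temperature satisfies $\tau\le1$ and

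$$\tau B=\frac{\ell^2R^2d_B}{\tau BM}=\ell R\sqrt{d_B/M}\ge M^{-1/2}.$$

For (a), apply (2) with $\hat f=\Pi f_{\bar\mu}$. Use Proposition 1 with $B'=B$, Proposition 2 and Proposition 3(a).

For (b), take $\bar\mu=\mu_T$ and add Proposition 4. This random choice is allowed because Proposition 1 is uniform in $\bar\mu$. □

### C.6 Proofs for Section 3.6

In both proofs, $\Psi(y,z)=-\ell yz$ with $|z|=1$, and $\phi_2=0$. We put $R_0=R/C$, with $C$ large enough that the neurons below satisfy Assumption 2.

*Proof of Theorem 2.* Let $\mathcal Y=[-R_0,R_0]$. We first find $n\le M$ with $n\ge\min\{M,d_B/C\}$ and a neuron on the contexts $\{1,\dots,n\}$ with the following property. For each $s\in\{\pm1\}^n$, the rule $x\mapsto R_0s_x$ is represented with relative entropy at most $B$.

If $B<2^{12}$, take $n=1$ and $\phi_1=R_0\chi_0(\theta_1)$. Conditioning $\gamma$ on $\pm\theta_1\ge1/4$ costs relative entropy at most $1$.

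If $B\ge2^{12}$, let $k=\min\{d,\lfloor B/\log(e+B)\rfloor\}$. By volume comparison, the ball of radius $\sqrt B/2$ in $\mathbb R^k$ contains a $4$-separated set of size at least $(\sqrt B/8)^k\ge B^{k/4}$. Put $n=\min\{M,\lfloor\frac k4\log_2B\rfloor\}$, and assign distinct points $a_s$ of this set to the sign patterns.

Let $\chi$ be a radial bump with a fixed smooth profile and values in $[0,1]$. It equals $1$ on the unit ball and $0$ outside the ball of radius $2$. Its gradient and Hessian have universally bounded operator norms. Define

$$\phi_1(x;\theta)=R_0\sum_ss_x\,\chi(\theta_{1:k}-a_s).$$

The bumps do not overlap. Let $\mu_s$ be $\gamma$ conditioned on $|\theta_{1:k}-a_s|\le1$, so that $f_{\mu_s}(x)=R_0s_x$. The unit ball has volume at least $(2/\sqrt k)^k$, and therefore

$$\mathsf{KL}(\mu_s)\le\frac12\Big(\frac{\sqrt B}2+1\Big)^2+\frac k2\log\frac{\pi k}2\le\frac B4+1+\frac B2\le B.$$

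In both cases every network is feasible. Hence Assumption 3 holds, and zero is an optimal multiplier.

We finish with Assouad's argument. Under $\mathcal D_s$, let $X$ be uniform and let $Z\in\{\pm1\}$ have conditional mean $qs_X$, where $q=\frac14\sqrt{n/M}$. The optimal feasible rule is $f_{\mu_s}$, and $\hat f$ has excess cost

$$\frac{\ell q}n\sum_x\big(R_0-s_x\hat f(x)\big).$$

If $s$ and $s'$ differ only at $x$, the two sample laws have relative entropy $\frac Mn\,q\log\frac{1+q}{1-q}\le\frac16$. Their total variation distance is thus below $\frac12$, so $|\mathbb E_s\hat f(x)-\mathbb E_{s'}\hat f(x)|\le R_0$. Averaged over $s$, the quantity $s_x\mathbb E_s\hat f(x)$ is at most $R_0/2$. The average excess cost is therefore at least $\ell qR_0/2$. □

*Proof of Proposition 5.* Let $Z\equiv1$, $q=(s+2)^{-2}$ and $\mathcal Y=[0,qR_0]$. Take $\phi_1(x;\theta)=R_0\chi_1(\theta-s)$, where the smooth function $\chi_1$ increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. The rule $f_\gamma$ is feasible because $e^{-s^2/2}\le q$.

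The optimal rule $f_\star\equiv qR_0$ is represented by

$$(1-q)\,\gamma(\cdot\mid\theta\le s)+q\,\gamma(\cdot\mid s+1\le\theta\le s+2).$$

By convexity, its relative entropy is at most $\log2+\frac q2\big((s+2)^2+\log2\pi\big)\le2$.

Until some neuron exceeds $s$, all primal gradients vanish. Each neuron then coincides with a centered Gaussian autoregression of variance at most $2$. By a union bound, no neuron exceeds $s$ with probability at least $1-N(K+1)e^{-s^2/4}$. On that event $\hat f=0$, and the excess cost is $\ell qR_0$. □
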